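\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\biboptions{numbers,sort&compress}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\Ph}{\mathbf{\hat P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Q}{\mathbf{Q}_\theta}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{The optimal contrast exponent of causal preconditioners for all-at-once $\theta$-method systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

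\begin{abstract}
We study GMRES for the all-at-once system of the $\theta$-method, $\frac12\le\theta\le1$, when the symmetric spatial matrix is only known to lie between a positive definite matrix $\Ph$ and $\kappa\Ph$, with $\kappa\ge6$. We call a preconditioner causal if it is block diagonal in an eigenbasis of $\Ph$, with arbitrary lower triangular Toeplitz blocks in time. We prove that, on sufficiently fine meshes, every causal preconditioner chosen without further knowledge of the spatial matrix needs at least $c\,\kappa^{2\sqrt2-2}\log(1/\eps)$ iterations in the worst case to reduce the residual by a factor $\eps$. A weighted geometric mean of two preconditioners of Huang, Fung, Hon and Lin, used in two-sided form, attains this bound up to a constant factor for $\eps\le1/\kappa$. If the spatial matrix commutes with $\Ph$, the optimal exponent is $2/3$ instead. For scale-invariant causal preconditioners, the first lower bound is realized by a one-dimensional heat equation with a coefficient that oscillates on the grid scale.
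\end{abstract}

\end{frontmatter}

\section{Introduction}
We consider the evolutionary problem
\begin{equation}\label{pde}
\left\{
\begin{aligned}
&\partial_tu=\mathcal Lu+F(\boldsymbol x,t),&&\boldsymbol x\in\Omega,\ t\in(0,t_f],\\
&u=0\ \text{ on }\partial\Omega,&&u(\cdot,0)=u_0,
\end{aligned}
\right.
\end{equation}
where $-\mathcal L$ is discretized by a symmetric positive definite (SPD) matrix $\G$. Typical choices of $\mathcal L$ are $\nabla\cdot(a(\boldsymbol x)\nabla)$ and Riesz fractional operators. All-at-once methods solve for every time level simultaneously, and they depend on a preconditioner that can be applied in parallel in time.

One way to obtain such a preconditioner is to keep the time discretization and to replace $\G$ by a multiple $\omega\Ph$ of a fast diagonalizable matrix. Lin, Ng and Zhi \cite{LNZ} did this in two-sided form for time-fractional equations, and Lin, Dong and Hon \cite{LDH} passed to a one-sided form. Huang, Fung, Hon and Lin \cite{HFHL} treated \eqref{pde} with the $\theta$-method. Assuming $\sigma(\Ph^{-1}\G)\subset[\check a,\hat a]$, they bounded the condition number of the two-sided matrix by the contrast $\kappa=\hat a/\check a$. A condition number does not by itself control GMRES \cite{GPS}, but a Neumann series gives an iteration count linear in $\kappa$ (see Section \ref{sec:main}). For a single time step, conjugate gradients need only $O(\sqrt\kappa)$ iterations per digit.

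The algorithm in \cite{HFHL} consists of a fast transform in space, a triangular Toeplitz solve for each mode, and the inverse transform. Its order of cost is the same for \emph{any} choice of triangular Toeplitz blocks. We call the resulting preconditioners causal, and ask how much the best of them can gain.

The closest earlier work concerns waveform relaxation. Nevanlinna \cite{Nev} and Lubich \cite{Lub} showed that polynomial acceleration of a given splitting is of limited use, because the spectrum of the iteration fills a region of the plane. Lumsdaine and Wu \cite{LW} recovered faster convergence by replacing the scalar coefficients of the Krylov method with convolutions. Chen and Wei \cite{CW} obtained $O(\sqrt\kappa)$ steps per digit for symmetric plus skew-symmetric systems, with a momentum iteration that is not a polynomial in one preconditioned matrix. Neum\"uller and Smears \cite{NS} obtained mesh-robust solvers from a symmetric reformulation, which is not causal. We know of no earlier lower bound for all causal preconditioners beyond the Chebyshev bound $\sqrt\kappa$.

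In this work we determine the optimal exponent of $\kappa$. For $\kappa\ge6$ and $\eps\le1/\kappa$, the worst-case number of two-sided GMRES iterations on fine meshes, minimized over causal preconditioners chosen before $\G$, is of exact order
\[
\kappa^{q_*}\log(1/\eps),\qquad q_*:=2\sqrt2-2=0.828\ldots.
\]
Over matrices $\G$ that commute with $\Ph$, it is of exact order $\kappa^{2/3}\log(1/\eps)$. So the linear dependence on $\kappa$ can be improved at the same order of cost per iteration, but $\sqrt\kappa$ is out of reach. The lower bounds also hold for the one-sided system.

Section \ref{sec:sys} sets up the linear system. Section \ref{sec:main} constructs the optimal preconditioners and proves the matching lower bounds. Section \ref{sec:ex} realizes the exponent $q_*$ by a heat equation, and Section \ref{sec:con} concludes. A compactness argument is given in the Appendix.

\section{Fully discretized all-at-once system}\label{sec:sys}
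Let $\Delta t=t_f/M$, $\theta\in[\frac12,1]$ and $\G\in\mathbb R^{N\times N}$, and let $\mathbf J$ be the $M\times M$ lower shift matrix. As in \cite{HFHL}, the $\theta$-method for \eqref{pde} is written as $\mathbf{Au}=\mathbf b$, where
\begin{equation}\label{system}
\mathbf A=\G\otimes\I_M+\I_N\otimes\Q,\qquad \Q=\frac{z(\mathbf J)}{\Delta t},\qquad z(\zeta)=\frac{1-\zeta}{\theta+(1-\theta)\zeta}.
\end{equation}
Since $1/z=\theta-\frac12+\frac12\frac{1+\zeta}{1-\zeta}$, the unit disk $\mathbb D$ is mapped conformally onto a subset of the right half-plane that contains
\[
\mathcal D:=\{z:|z-1|<1\}.
\]

For a formal power series $C(\zeta)=\sum_mC_m\zeta^m$ with matrix or operator coefficients, we call $\sum_mC_m\otimes\mathbf J^m$ its $M$-section, and we call $C$ a symbol of this matrix. Taking sections preserves sums and products. We use the following classical property of Toeplitz operators.
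\begin{itemize}
\item[(S)] All sections of $C$ have norm at most $\eps$ if and only if $C$ converges in $\mathbb D$ and $\|C(\zeta)\|\le\eps$ there.
\end{itemize}

Norms are Euclidean, and $c,C,C_1$ denote positive absolute constants. Let $\Pi_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(0)=1$. For a matrix $\T$ and an initial residual $\mathbf r$, the $k$-th residual of unrestarted GMRES has norm $\min_{p\in\Pi_k}\|p(\T)\mathbf r\|$. The initial guess is always zero.

\section{Main results}\label{sec:main}
After absorbing $\check a$ into $\Ph$, we work under the following hypothesis.

\begin{assumption}\label{ass}
The matrix $\Ph=\mathbf S\diag(\lambda_i)\mathbf S^\top$ is SPD with $\mathbf S$ orthogonal, $\G$ is symmetric, and $\Ph\preceq\G\preceq\kappa\Ph$ with $\kappa\ge6$.
\end{assumption}

In \cite{HFHL} the matrix $\G$ is also called Toeplitz. That property is not used in the analysis there and fails for variable coefficients, so we do not impose it.

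A preconditioner is \emph{causal} if
\begin{equation}\label{causal}
\mathbf P=(\mathbf S\otimes\I_M)\blkdiag(\mathbf D_i)_{i=1}^N(\mathbf S^\top\otimes\I_M),
\end{equation}
where the $\mathbf D_i$ are real invertible lower triangular Toeplitz (ILTT) matrices. The one-sided and two-sided preconditioned matrices are
\[
\mathbf P^{-1}\mathbf A\qquad\text{and}\qquad
\T=(\Ph^{\frac12}\otimes\I_M)\,\mathbf P^{-1}\mathbf A\,(\Ph^{-\frac12}\otimes\I_M).
\]
Their GMRES residuals are denoted by $\mathbf r^k$ and $\hat{\mathbf r}^k$. Write $\lambda_i\mathbf D_i^{-1}=\psi_i(\mathbf J)$ and $\mu_i=\Delta t\,\lambda_i$. In the basis $\mathbf S$, the matrix $\T$ has the symbol
\begin{equation}\label{symbol}
T(\zeta)=\diag(\psi_i(\zeta))\bigl(B+\diag(K_i)\bigr),\qquad K_i=z(\zeta)/\mu_i,
\end{equation}
where $B=\mathbf S^\top\Ph^{-1/2}\G\Ph^{-1/2}\mathbf S$. We call a real symmetric matrix $B$ \emph{admissible} if $I\preceq B\preceq\kappa I$. This is equivalent to the condition on $\G$ in Assumption \ref{ass}.

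The preconditioner of \cite{HFHL} is $\mathbf P_\omega=\omega\Ph\otimes\I_M+\I_N\otimes\Q$. Its symbol satisfies $I-T=\diag(\omega+K_i)^{-1}(\omega I-B)$. For $\omega=(1+\kappa)/2$ this has norm at most $(\kappa-1)/(\kappa+1)$, which gives the linear iteration count mentioned above. We propose instead the geometric mean
\begin{equation}\label{mean}
\mathbf P^{(\gamma)}:=\mathbf P_1^{\gamma}\,\mathbf P_\kappa^{1-\gamma},\qquad
\psi_i=(1+K_i)^{-\gamma}(\kappa+K_i)^{\gamma-1},
\end{equation}
with principal powers. It is causal, and $\mathbf D_i^{-1}$ has the symbol
\[
\Delta t\,\bigl(\theta+(1-\theta)\zeta\bigr)\,\ell_{\mu_i}(\zeta)^{-\gamma}\,\ell_{\kappa\mu_i}(\zeta)^{\gamma-1},
\quad \ell_\mu(\zeta)=1+\theta\mu-\bigl(1-(1-\theta)\mu\bigr)\zeta.
\]
Its first column therefore comes from two binomial series and an FFT. Like $\mathbf P_\omega^{-1}$, the inverse of $\mathbf P^{(\gamma)}$ is applied by two spatial transforms and $O(NM\log M)$ further operations.

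Two lemmas prepare the upper bound. The first is standard, and the second is a passivity argument of the kind used for the circle criterion in control theory.

\begin{lemma}\label{faber}
Let $\Sigma\not\ni0$ be a closed Jordan region, symmetric about the real axis and bounded by at most six segments and circular arcs. Let $\mathcal G$ be the Green function of its complement with pole at infinity. Then some $p\in\Pi_k$ satisfies $\max_\Sigma|p|\le Ce^{-k\mathcal G(0)}$.
\end{lemma}
\begin{proof}
The Faber polynomial $F_k$ of $\Sigma$ is bounded on $\Sigma$ by the total rotation of $\partial\Sigma$ divided by $\pi$ \cite{KP}, hence by an absolute constant $C$. Let $\Phi$ be the exterior conformal map. The maximum principle for $F_k-\Phi^k$ gives $|F_k(0)|\ge e^{k\mathcal G(0)}-C-1$. Take $p=F_k/F_k(0)$ if $e^{k\mathcal G(0)}\ge2C+2$, and $p=1$ otherwise.
\end{proof}

\begin{lemma}\label{passive}
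Let $O\preceq X\preceq I$ and $H=\diag(H_i)$. If there is a $\phi\in[-\frac\pi2,\frac\pi2]$ with $\re(e^{\ii\phi}H_i)\ge\delta>0$ for all $i$, then
\[
\|(I-X+HX)^{-1}\|\le1+(1+\|H\|)/\delta.
\]
\end{lemma}
\begin{proof}
If $y=(I-X+HX)v$, then $(Xv)^*y=v^*(X-X^2)v+(Xv)^*H(Xv)$, and the first term is nonnegative. Multiplying by $e^{\ii\phi}$ and taking real parts gives $\|Xv\|\le\|y\|/\delta$. Now use $v=y+(I-H)Xv$.
\end{proof}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold, and let $N$, $M$, $\Delta t$ and $\mathbf b$ be arbitrary.
\begin{itemize}
\item[\bf(i)] For $\mathbf P=\mathbf P^{(\gamma)}$ with $\gamma=2-\sqrt2$,
\[
\|\hat{\mathbf r}^k\|\le C\kappa^4\exp\bigl(-ck\kappa^{-q_*}\bigr)\|\hat{\mathbf r}^0\|.
\]
\item[\bf(ii)] If $\G\Ph=\Ph\G$, then for $\mathbf P=\mathbf P^{(1/2)}$,
\[
\|\hat{\mathbf r}^k\|\le C\exp\bigl(-ck\kappa^{-2/3}\bigr)\|\hat{\mathbf r}^0\|.
\]
\end{itemize}
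In both cases $\|\mathbf r^k\|\le\lambda_{\min}(\Ph)^{-1/2}\|\hat{\mathbf r}^k\|$.
\end{theorem}
\begin{proof}
The last assertion is the comparison made in \cite{LDH,HFHL}. It follows by applying the optimal two-sided polynomial to the one-sided system.

By (S), it suffices to find $p\in\Pi_k$ for which $\|p(T(\zeta))\|$ is small on $\mathbb D$. By conjugation we may assume $\im z(\zeta)\ge0$. Put $\alpha=\gamma\pi/2$, $r=\kappa^{\gamma-1}$ and
\[
\nu_i=\frac{1+K_i}{\kappa+K_i},\qquad f_i=\nu_i^{1-\gamma},\qquad g_i=\nu_i^{-\gamma},\qquad X=\frac{B-I}{\kappa-1}.
\]
Then $T=\diag(f_i)(I-X)+\diag(g_i)X$. Since $\kappa^{-1}\le|\nu_i|\le1$ and $0\le\arg\nu_i<\pi/2$, we have
\begin{equation}\label{fg}
r\le|f_i|\le1\le|g_i|\le\kappa^\gamma,\qquad -\alpha\le\arg g_i\le0\le\arg f_i\le\alpha.
\end{equation}

(i) Here $\pi/4<\alpha<0.3\pi$. Put $R=8\kappa^\gamma$, $x_0=4/\sin\alpha$ and
\[
\Sigma=\{\lambda:\ \re\lambda\ge0,\ \ r/4\le|\lambda|\le R,\ \ |\arg(\lambda+x_0)|\le\alpha\}.
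\]
The boundary consists of two circular arcs, two segments $\lambda=\ii y$ with $r/4\le|y|\le4/\cos\alpha<7$, and two slanted edges. By \eqref{fg}, the points $f_i$ and $g_i$ lie in $\Sigma$ at distance at least $r/2$ from $\partial\Sigma$. For $\lambda\in\partial\Sigma$,
\[
T-\lambda I=\diag(f_i-\lambda)(I-X+HX),\qquad H_i=\frac{g_i-\lambda}{f_i-\lambda},
\]
and $(18\kappa)^{-1}\le|H_i|\le18\kappa$. We check that Lemma \ref{passive} applies with $\delta=c\kappa^{-2}$ on each part of the boundary. The index $i$ is dropped.

\emph{The arcs.} If $|\lambda|=R$, then $|\arg H|\le2\arcsin\frac18$, and we take $\phi=0$. If $|\lambda|=r/4$, then $\arg H$ is within $2\arcsin\frac14<\pi/6$ of $-\arg\nu$, and we take $\phi=\pi/4$.

\emph{The imaginary axis.} For $\lambda=\ii y$,
\[
|f-\lambda|^2H=|g|^2\bar\nu+y^2-y\im(f+g)+\ii y\re(g-f).
\]
We have $\im(f+g)\le0$, because $\gamma\ge\frac12$ and $|g|\ge|f|$. Also $\re(g-f)=(\kappa-1)\re\psi>0$. If $y>0$, it follows that $\re H\ge y^2/|f-\lambda|^2\ge cr^2$, and we take $\phi=0$. If $y<0$, it follows that $\im H\le0$. In that case $\arg(f-\lambda)\in[0,\frac\pi2]$ and $\arg(g-\lambda)\in[-\alpha,\frac\pi2]$. Hence $\arg H\in[-\alpha-\frac\pi2,0]$, and we take $\phi=\frac\alpha2+\frac\pi4$.

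\emph{The slanted edges.} Here $\arg\lambda=\pm(\alpha+\eta)$, where $0<\eta\le\frac\pi2-\alpha$ and $|\lambda|\sin\eta=4$. By \eqref{fg}, $\pm\arg(1-g/\lambda)\in[0,\pi-\eta]$ and $|\arg(1-f/\lambda)|\le\arcsin(1/|\lambda|)\le\eta/4$. Thus $\pm\arg H\in[-\frac\eta4,\pi-\frac{3\eta}4]$. With $\phi=\mp\frac{\pi-\eta}2$ we get $\re(e^{\ii\phi}H)\ge|H|\sin\frac\eta4\ge|H|/R$.

Therefore $\|(T-\lambda I)^{-1}\|\le C\kappa^3/r$ on $\partial\Sigma$. The same holds with $tX$ in place of $X$ for $0\le t\le1$. At $t=0$ the eigenvalues are the $f_i$, so by continuity the spectrum of $T$ lies in $\Sigma$. Cauchy's formula now gives
\[
\|p(T)\|\le C\kappa^4\max_\Sigma|p|.
\]

It remains to bound $\mathcal G(0)$ from below. Let $u$ be positive and harmonic in a sector of opening $\vartheta$. At points of the bisector at distances $s<t$ from the vertex, Harnack's inequality gives $u(s)\ge(s/t)^{\pi/\vartheta}u(t)$. Since $\Sigma\subset\{|\lambda|\le R\}$, we have $\mathcal G(-x_0-2R)\ge\log2$. We apply Harnack's inequality in the sector $|\arg(\lambda+x_0)|>\alpha$, then in the left half-plane, and then in the disk $|\lambda|<r/4$. This gives
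\[
\mathcal G(0)\ge\tfrac13\mathcal G(-r/8)\ge cr\,\mathcal G(-2x_0)\ge cr\,R^{-1/(2-\gamma)}\ge c\,\kappa^{-(1-\gamma)-\gamma/(2-\gamma)}.
\]
For $\gamma=2-\sqrt2$, both $1-\gamma$ and $\gamma/(2-\gamma)$ equal $\sqrt2-1$. Lemma \ref{faber} finishes (i).

(ii) Now $T$ is normal, and each eigenvalue is a convex combination of some $f_i$ and $g_i$. The eigenvalues therefore lie in
\[
\Sigma=\{|\arg\lambda|\le\pi/4,\ \ \tfrac12\kappa^{-1/2}\le|\lambda|\le\kappa^{1/2}\}.
\]
The complementary sector has opening $3\pi/2$. Hence $\mathcal G(0)\ge\frac13\mathcal G(-\frac14\kappa^{-1/2})\ge\frac13(8\kappa)^{-2/3}\log2$, and Lemma \ref{faber} applies.
\end{proof}

We turn to the lower bounds. Causality makes the symbol holomorphic. Its eigenvalues can then move quickly along the real axis only inside a wide region, and a wide region is hard for polynomials. The next two lemmas make this precise.

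Fix $p\in\Pi_k$ and $0<\eps<1$ such that $V=\{|p|<\eps\}$ is nonempty. This set is bounded and omits $0$. Its components are simply connected by the maximum principle. A component that meets the real axis is symmetric about it, and so meets it in an interval. Let $\vartheta(r)$ be the angular length of the longest arc of the circle $|\lambda|=r$ on which $|p|>\eps$. Put $w(r)=\pi/\vartheta(r)$, except that $w(r)=0$ if $|p|>\eps$ on the whole circle. Finally, let
\[
W(s,t)=\int_s^tw(r)\,\frac{dr}r.
\]
Note that $w(r)\ge\frac12$ if $r$ or $-r$ belongs to $V$, and $w(r)\ge1$ if both do.

\begin{lemma}\label{tsuji}
If $V$ contains $[\rho/2,\rho]$ or $[-\rho,-\rho/2]$, then $\log(1/\eps)\le Cke^{-W(0,\rho)}$.
\end{lemma}
\begin{proof}
The Carleman--Tsuji estimate for harmonic measure (\cite[Theorem III.67]{Tsuji}; see also \cite[Appendix G]{GM}), applied to the subharmonic function $u=\log^+(|p|/\eps)$, states that
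\[
u(0)\le Ce^{-W(0,\rho)}\max_{|\lambda|=2\rho}u.
\]
Bernstein's bound for the growth of a polynomial away from a segment shows that the maximum is at most $Ck$.
\end{proof}

\begin{lemma}\label{transfer}
Let $U$ be a component of $V$ that meets $(0,\infty)$. Let $T$ be a holomorphic matrix function of order $1$ or $2$ on $\mathcal D$, with all eigenvalues in $U$. Let $z_1,z_2\in(0,1]$ be points at which these eigenvalues are real. For each eigenvalue $x$ of $T(z_1)$ there is an eigenvalue $x'$ of $T(z_2)$ such that
\begin{equation}\label{key}
W(s,t)\ge\frac{(1+b)^2}2\log\frac ts-b^2\Bigl|\log\frac{z_1}{z_2}\Bigr|-C
\end{equation}
for every interval $[s,t]$ between $x$ and $x'$ and every $b\in[0,1]$.
\end{lemma}
\begin{proof}
Let $d_U$ and $d_{\mathcal D}$ be the hyperbolic distances of curvature $-1$. Then
\[
d:=d_{\mathcal D}(z_1,z_2)=\Bigl|\log\frac{z_1(2-z_2)}{z_2(2-z_1)}\Bigr|\le\Bigl|\log\frac{z_1}{z_2}\Bigr|+\log2.
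\]
We first use the determinant argument from the spectral Schwarz lemma \cite{RW}. Let $\varphi$ map $U$ conformally onto $\mathbb D$ with $\varphi(x)=0$. The function $\det\varphi(T(z))$ maps $\mathcal D$ into $\mathbb D$ and vanishes at $z_1$. Hence some eigenvalue $x'$ of $T(z_2)$ satisfies $|\varphi(x')|^2\le\tanh(d/2)$. This says that $\cosh d_U(x,x')\le e^d$, so $d_U(x,x')\le d+\log2$.

For $r\in U\cap\mathbb R$, let $\pi\beta(r)$ be the angular length of the arc of $U\cap\{|\lambda|=r\}$ through $r$. Then $0<\beta<2$, by the maximum principle. The domain $\log U$ has vertical crosscuts of length $\pi\beta$. Map it symmetrically onto a horizontal strip of width $\pi$, so that $d_U$ on the real axis becomes Euclidean distance on the midline. The Ahlfors distortion theorem \cite[Chapter 4]{Ahl} states that
\[
\int_s^t\frac{dr}{r\beta(r)}\le d_U(s,t)+C,
\]
and $d_U(s,t)\le d_U(x,x')$. Finally, the Cauchy--Schwarz inequality gives
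\[
w\ge\frac1{2-\beta}\ge\frac{(1+b)^2}2-\frac{b^2}\beta.
\]
Integrating this over $[s,t]$ proves \eqref{key}.
\end{proof}

The following proposition couples a high spatial frequency, with index $0$, to a low one, with index $j$.

\begin{proposition}\label{core}
Let $\kappa\ge6$, $0<\eps<1$, $\sigma\in\{0,1\}$ and $p\in\Pi_k$. Let $\psi_0,\psi_1,\dots$ be holomorphic in $\mathcal D$ and real on $(0,2)$. Suppose that $|p|\le\eps$ on the spectrum of
\[
T_{j,B}(z)=\begin{bmatrix}\psi_0(z)&0\\0&\psi_j(z)\end{bmatrix}
\left(B+\begin{bmatrix}\sigma z&0\\0&2^jz\end{bmatrix}\right)
\]
for all $j\ge1$, all $z\in\mathcal D$ and all admissible $2\times2$ matrices $B$. Then $\log(1/\eps)\le C_1k\kappa^{-q_*}$. If this is assumed only for diagonal $B$, then $\log(1/\eps)\le C_1k\kappa^{-2/3}$.
\end{proposition}
\begin{proof}
By increasing $\eps$ arbitrarily little, we may assume that the spectra lie in $V$. Put $L=\log\kappa$. Taking $B=aI$ shows that
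\begin{equation}\label{segments}
\psi_0(z)(a+\sigma z)\in V,\qquad\psi_j(z)(a+2^jz)\in V\qquad(1\le a\le\kappa).
\end{equation}
Thus $\psi_0$ is bounded and has no zeros. Choose $z_*\in(0,1]$ with $|\psi_0(z_*)|\ge\frac12\sup_{(0,1]}|\psi_0|$. Divide all the $\psi_j$ by $\psi_0(z_*)$ and rescale $p$ accordingly. Then $\psi_0(z_*)=1$ and $0<\psi_0\le2$ on $(0,1]$.

Fix $j$ with $\kappa\le2^jz_*<2\kappa$, and set $z_\circ=z_*/\kappa$ and
\[
f(z)=\psi_j(z)(1+2^jz),\qquad g(z)=\psi_j(z)(\kappa+2^jz),\qquad R=|g(z_\circ)|.
\]
We have $g(z_\circ)/f(z_\circ)\ge\kappa/3$ and $1\le g(z_*)/f(z_*)\le2$. By \eqref{segments}, $V$ contains $I_0=[2,\kappa]$ and one of $\pm I_1$, where $I_1=[3R/\kappa,R]$.

\emph{The diagonal case.} After replacing $p(\lambda)$ by $p(-\lambda)$ and $\psi_j$ by $-\psi_j$ if necessary, $f$ and $g$ map $\mathcal D$ into one component $U$ that meets $(0,\infty)$. Remove $(f(z_*),g(z_*))$ from $[f(z_\circ),g(z_\circ)]$. At most two intervals remain, of total logarithmic length at least $L-\log6$. One lies between $f(z_\circ)$ and $f(z_*)$, and the other between $g(z_*)$ and $g(z_\circ)$. Lemma \ref{transfer} with $b=\frac13$, applied to $f$ and to $g$, yields
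\[
W(0,R)\ge\tfrac89L-\tfrac29L-C=\tfrac23L-C.
\]
Lemma \ref{tsuji} gives the second assertion.

\emph{The general case.} By Lemma \ref{tsuji}, it suffices to prove
\begin{equation}\label{goal}
W(0,\max\{\kappa,R\})\ge q_*L-C.
\end{equation}
If $g(z_\circ)<0$, or if $I_0\cap I_1=\emptyset$, then $w\ge\frac12(\mathbf 1_{I_0}+\mathbf 1_{I_1})$, which gives the stronger bound $L-C$. Otherwise $R\ge2$, and $I_0$ and $I_1$ lie in one component $U$. The parameters $(B,z)$ range over a connected set, so $U$ contains every eigenvalue of every $T_{j,B}(z)$ for our fixed $j$. In particular, $\psi_j>0$ on $(0,1]$. Put
\[
m=g(z_*),\qquad Y=\min\{\kappa,R\},\qquad y=\max\{1,\min\{m,Y\}\}.
\]

If $y<Y$, then $[y,Y]\subset[m,R]$. Lemma \ref{transfer}, applied to $g$ with $b=\sqrt2-1$, gives
\begin{equation}\label{top}
W(y,Y)\ge\log(Y/y)-(3-2\sqrt2)L-C.
\end{equation}
This is trivially true when $y=Y$.

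We claim next that
\begin{equation}\label{bottom}
W(1,y)\ge\log y-C.
\end{equation}
We may assume $y>252$. Then $\tau=y/2$ satisfies $126<\tau\le\min\{\kappa/2,m\}$. Take
\[
B=\begin{bmatrix}\tau&\sqrt{(\tau-1)(\kappa-\tau)}\\\sqrt{(\tau-1)(\kappa-\tau)}&\kappa+1-\tau\end{bmatrix},
\]
whose eigenvalues are $1$ and $\kappa$. For $z\in(0,1]$, the matrix $E=B+\diag(\sigma z,2^jz)$ is SPD, and
\[
\det E=\kappa+\tau2^jz+\sigma zE_{22}.
\]
The matrix $T_{j,B}(z)$ is similar to the SPD matrix $\Psi^{1/2}E\Psi^{1/2}$, where $\Psi=\diag(\psi_0,\psi_j)$. The inverse of the latter has the diagonal entries
\[
\frac{E_{22}}{\psi_0\det E}\qquad\text{and}\qquad\frac{E_{11}}{\psi_j\det E}.
\]
At $z=z_*/\tau$ we have $E_{22}\ge\kappa/2$ and $\det E\le3\kappa+E_{22}\le7E_{22}$. The first entry is then at least $1/14$, so $T_{j,B}(z_*/\tau)$ has an eigenvalue $x\le14$. At $z=z_*$ we have
\[
\det E\ge\tau\kappa,\qquad E_{22}\le3\kappa,\qquad E_{11}\le2\tau,\qquad\psi_j\ge m/(3\kappa).
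\]
The two entries then sum to at most $3/\tau+6/m\le9/\tau$, so both eigenvalues of $T_{j,B}(z_*)$ are at least $\tau/9$. Lemma \ref{transfer} with $b=1$ gives
\[
W(14,\tau/9)\ge2\log(\tau/126)-\log\tau-C,
\]
which proves \eqref{bottom}.

Adding \eqref{top} and \eqref{bottom}, we obtain $W(1,Y)\ge\log Y-(1-q_*)L-C$. If $R\ge\kappa$, this is \eqref{goal}. If $R<\kappa$, then $Y=R$. In that case each of $I_0\cap[R,\kappa]$ and $I_1\cap(0,1]$ has logarithmic length at least $L-\log R-\log3$, and $w\ge\frac12$ on both. They contribute a further $L-\log R-C$, and \eqref{goal} follows.
\end{proof}

GMRES adapts its polynomial to $\G$ and $\mathbf b$, and the blocks $\mathbf D_i$ may be unrelated to one another. Two tools from convexity deal with this. First, for finitely many pairs $(\T_\ell,\mathbf v_\ell)$, the minimax theorem gives
\begin{equation}\label{minimax}
\min_{p\in\Pi_k}\max_\ell\|p(\T_\ell)\mathbf v_\ell\|^2=\max_{t_\ell\ge0,\ \sum t_\ell=1}\ \min_{p\in\Pi_k}\sum_\ell t_\ell\|p(\T_\ell)\mathbf v_\ell\|^2.
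\end{equation}
Second, we use Lov\'asz's colourful Helly theorem \cite{Bar}. It concerns $k+1$ finite families of convex sets in $\mathbb R^k$. If every selection of one set from each family has a common point, then all the sets of some family have a common point.

\begin{theorem}\label{lower}
For $\kappa\ge6$, $\theta\in[\frac12,1]$ and $k\ge1$, there is an $M_0=M_0(\kappa,\theta,k)$ with the following property. Suppose that $M\ge M_0$, and that every subinterval of $[0,1]$ of length $1/M_0$ contains an eigenvalue of $\Delta t\,\Ph$. Then, for every causal preconditioner, there are a matrix $\G$ satisfying Assumption \ref{ass} and a vector $\mathbf b\ne0$ such that
\begin{equation}\label{lowerbound}
\|\hat{\mathbf r}^k\|\ge\exp\bigl(-2C_1k\kappa^{-q_*}\bigr)\|\hat{\mathbf r}^0\|.
\end{equation}
With $2/3$ in place of $q_*$, the matrix $\G$ can be chosen to commute with $\Ph$. Both statements also hold for the one-sided residuals.
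\end{theorem}
\begin{proof}
Let $\eps=\exp(-2C_1k\kappa^{-q_*})$, and suppose that the first statement fails for every $M_0=n$. For each $n$ we then have a problem and a causal preconditioner for which $k$ steps reduce the residual by the factor $\eps$, whatever $\G$ and $\mathbf b$ are. By the density hypothesis, we can choose $J_n\to\infty$ and distinct indices $i(\ell,j)$, for $1\le\ell\le k+1$ and $0\le j\le J_n$, such that $\mu_{i(\ell,j)}\to2^{-j}$ for each fixed $\ell$ and $j$.

Fix $n$. For $1\le j\le J_n$ and an admissible $2\times2$ matrix $B$, let $\T_{\ell,j,B}$ be the $M$-section of the symbol \eqref{symbol} formed with the two indices $i(\ell,0)$ and $i(\ell,j)$. Let $\mathcal F_\ell$ be the family of closed convex sets
\[
\{p\in\Pi_k:\|p(\T_{\ell,j,B})\mathbf v\|\le\eps\},
\]
where $j$, $B$ and the real unit vector $\mathbf v$ vary.

Select one set from each family, with data $(j_\ell,B_\ell,\mathbf v_\ell)$. The pairs of indices are disjoint. Hence the blocks $B_\ell$, completed by an identity matrix, form an admissible $N\times N$ matrix and so define a matrix $\G$. For this $\G$, each $\T_{\ell,j_\ell,B_\ell}$ is a direct summand of $\T$. The vector $\bigoplus_\ell\sqrt{t_\ell}\,\mathbf v_\ell$ is the initial residual for a suitable $\mathbf b$. The right-hand side of \eqref{minimax} is therefore at most $\eps^2$, and the selected sets have a common point.

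Each $\mathcal F_\ell$ has a finite subfamily with compact intersection. To see this, take $B=aI$ for $k$ different values of $a$, and let $\mathbf v$ be the coordinate vector of index $i(\ell,0)$ at the last time level. It is an eigenvector, and the $k$ eigenvalues are distinct and nonzero. Consequently the colourful Helly theorem applies to the full families. It gives an index $\ell$ and a polynomial $p_n\in\Pi_k$ with
\begin{equation}\label{ideal}
\|p_n(\T_{\ell,j,B})\|\le\eps\qquad\text{for }1\le j\le J_n\text{ and all admissible }B.
\end{equation}
The Appendix shows that a subsequence has a limit satisfying the hypotheses of Proposition \ref{core} with $\sigma=1$. Hence $\log(1/\eps)\le C_1k\kappa^{-q_*}$, which contradicts the choice of $\eps$.

For the commuting case, use only diagonal $B$ and replace $q_*$ by $2/3$. For the one-sided system, each $\T_{\ell,j,B}$ is conjugated by $\diag(\mu_{i(\ell,0)},\mu_{i(\ell,j)})^{1/2}\otimes\I_M$. This changes nothing for $B=aI$, and it does not change the eigenvalues of the limiting symbols. The same proof therefore applies.
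\end{proof}

The density hypothesis expresses that the mesh is fine. For the three-point Laplacian on $(0,1)$, the numbers $\sqrt{\mu_i}=2h^{-1}\sqrt{\Delta t}\sin(i\pi h/2)$ have gaps of at most $\pi\sqrt{\Delta t}$. The hypothesis thus holds whenever $h^2\le\Delta t$ and $\Delta t$ is small enough. Theorems \ref{upper} and \ref{lower} together give the iteration counts stated in the Introduction.

\section{An example from the heat equation}\label{sec:ex}
The matrices $\G$ in Theorem \ref{lower} need not be difference operators. We now show that, for a natural subclass of preconditioners, the same obstruction occurs for $\mathcal L=\partial_x(a(x)\partial_x)$.

Let $\Omega=(0,1)$, $t_f=1$, $h=1/n$ and $\Delta t=h^2$. Define $\nabla\in\mathbb R^{n\times(n-1)}$ by $(\nabla u)_i=u_i-u_{i-1}$, with $u_0=u_n=0$, and let
\[
\Ph=h^{-2}\nabla^\top\nabla,\qquad\G=h^{-2}\nabla^\top\diag(a_i)\nabla,\qquad1\le a_i\le\kappa.
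\]
We call a causal preconditioner \emph{scale-invariant} if $\lambda_i\mathbf D_i^{-1}=\psi(\Q/\lambda_i)$ for a mesh-independent function $\psi$ with these properties:
\begin{itemize}
\item $\psi$ is holomorphic for $\re K>0$, and real and nonzero for $K>0$;
\item $(1+K)\psi(K)$ is bounded, and $\psi$ has a limit $\psi(0)$ as $K\to0$.
\end{itemize}
This class contains $\mathbf P_\omega$, $\mathbf P^{(\gamma)}$, and every preconditioner whose inverse is a positive combination of matrices $\mathbf P_\omega^{-1}$.

\begin{theorem}\label{heat}
Let $\kappa\ge6$, $\theta\in[\frac12,1]$ and $k\ge1$, and fix a scale-invariant preconditioner. For all sufficiently large $n$, there are coefficients $a_i\in[1,\kappa]$ and a vector $\mathbf b\ne0$ for which the two-sided residuals satisfy \eqref{lowerbound}.
\end{theorem}
\begin{proof}
Let $\eps=\exp(-2C_1k\kappa^{-q_*})$ and $\chi(K)=K\psi(K)$. The matrix $\nabla(\nabla^\top\nabla)^{-1/2}$ is an isometry onto the vectors of mean zero. It transforms the symbol of $\T$ into
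\[
\psi(zL_n^{-1})\diag(a_i)E_n+\chi(zL_n^{-1}).
\]
Here $L_n=\nabla\nabla^\top$, $E_n$ is the projector onto the vectors of mean zero, and functions of $L_n$ are set to zero on constants. For a periodic sequence $a$ with values in $[1,\kappa]$, the analogue on $\ell^2(\mathbb Z)$ is
\[
T^a(z)=\psi(zL_\infty^{-1})\diag(a_i)+\chi(zL_\infty^{-1}),\qquad L_\infty=\operatorname{tridiag}(-1,2,-1).
\]
Let $\T^a_m$ be the $m$-section of $T^a(z(\zeta))$.

\emph{Step 1: no $p\in\Pi_k$ satisfies $\|p(\T_m^a)\|\le\eps$ for all $a$ and $m$.} Otherwise (S) gives $\|p(T^a(z))\|\le\eps$ on $\mathcal D$. Let $a$ have period $n_0$. The Bloch fibre of $T^a(z)$ at $\xi\in(0,2\pi/n_0)$ is the $n_0\times n_0$ matrix $\psi(\mathcal K)(\diag(a_i)+\mathcal K)$. Here $\mathcal K$ has the discrete Fourier vectors as eigenvectors, with the eigenvalues
\[
\frac z{4\sin^2(\xi/2+\pi s/n_0)},\qquad s=0,\dots,n_0-1.
\]
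The fibres depend continuously on $\xi$, so each of them obeys the same bound. Fix $K$ with $\re K>0$, set $z=4K\sin^2(\xi/2)$, and let $\xi\to0$. Then $\mathcal K\to K\mathbf e\mathbf e^\top$, where $\mathbf e$ is the constant unit vector.

Suppose that $a$ takes the values $a'$ and $a''$ in proportions $t$ and $1-t$. The two indicator vectors span an invariant plane of the limiting fibre. In an orthonormal basis of this plane with second vector $\mathbf e$, the limit is
\[
\diag(\psi(0),\psi(K))\bigl(B+\diag(0,K)\bigr),
\]
where $B$ has the eigenvalues $a',a''$ and $B_{22}=ta'+(1-t)a''$. Up to the irrelevant sign of $B_{12}$, such matrices $B$ are dense among the admissible ones. Proposition \ref{core} therefore applies with $\sigma=0$, $\psi_0\equiv\psi(0)$ and $\psi_j(z)=\psi(2^jz)$. This contradicts the choice of $\eps$.

\emph{Step 2: finitely many media suffice.} Consider the sets $\{p\in\Pi_k:\|p(\T_m^a)\mathbf v\|\le\eps\}$, where $\mathbf v$ is a finitely supported real unit vector. By Step 1 they have no common point. Take $m=1$ and $k$ different constant sequences $a$. Their Fourier multipliers take $k$ distinct nonzero values at almost every frequency. Hence the sum of the corresponding functions $\|p(\T_1^a)\mathbf v\|^2$ is coercive on $\Pi_k$. By compactness, a finite subfamily containing these $k$ sets has no common point. Padding with zero initial time levels, we may use one value of $m$ throughout. By \eqref{minimax}, there are weights with sum $1$ such that
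\begin{equation}\label{finite}
\min_{p\in\Pi_k}\sum_\ell t_\ell\|p(\T_m^{a^\ell})\mathbf v_\ell\|^2>\eps^2.
\end{equation}
The left-hand side is concave and nonnegative in the weights, so we may take all $t_\ell>0$. The quadratic function in \eqref{finite} is then coercive.

\emph{Step 3: gluing.} Divide $(0,1)$ into equal subintervals, one for each $\ell$. On the $\ell$-th subinterval use the sequence $a^\ell$, with its origin at a central cell. Seen from that cell, and extended by zero, $L_n$, $E_n$ and $\diag(a_i)$ converge strongly to $L_\infty$, $I$ and $\diag(a_i^\ell)$.

The Taylor coefficients in $\zeta$ of $\psi(z/\mu)$ and $\chi(z/\mu)$ are bounded continuous functions of $\mu\in(0,4]$, and $0$ is not an eigenvalue of $L_\infty$. So these functions of $L_n$ also converge strongly. Hence the $m$-sections and their powers converge strongly to $\T_m^{a^\ell}$ and its powers.

Place $\sqrt{t_\ell}\,\mathbf v_\ell$ at the $\ell$-th centre and on the last $m$ time levels, sum over $\ell$, and apply $E_n$. Take the result as the initial residual. On vectors supported on the last $m$ levels, $\T$ acts as its $m$-section. The numbers of cells between the centres tend to infinity, so the contributions of different $\ell$ are asymptotically orthogonal. The Gram matrix of the first $k+1$ Krylov vectors therefore converges to that of \eqref{finite}. By coercivity the minima converge too, and \eqref{lowerbound} holds for large $n$.
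\end{proof}

Theorem \ref{upper} covers these problems. Thus $q_*$ is also the exact exponent of the scale-invariant class for the one-dimensional heat equation with arbitrary coefficients in $[1,\kappa]$.

\section{Conclusions}\label{sec:con}
We have determined how far the preconditioner of \cite{HFHL} can be improved while keeping its transform and triangular Toeplitz structure. Under spectral equivalence alone, the optimal exponent of the contrast in the GMRES iteration count is $2\sqrt2-2$. It drops to $2/3$ for commuting matrices. Geometric means of $\mathbf P_1$ and $\mathbf P_\kappa$ attain both exponents.

These are worst-case statements for large contrast. We have not optimized the constants or tested the preconditioner numerically, and the threshold $M_0$ is not explicit. The lower bounds concern GMRES with one fixed preconditioner of the form \eqref{causal}. They do not cover preconditioners that use $\G$ itself, or iterations such as those of \cite{LW,CW}.

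\section*{Appendix}
Here we justify the passage to the limit in the proof of Theorem \ref{lower}. Let $\psi_j^{(n)}(\zeta)=\sum_m\psi^{(n)}_{j,m}\zeta^m$ and $K_j^{(n)}(\zeta)$ be the functions in \eqref{symbol} for the index $i(\ell,j)$ selected in \eqref{ideal}. Then $K_j^{(n)}\to K_j:=2^jz(\zeta)$. Multiply the preconditioner by a scalar, and rescale $p_n$, so that $\psi^{(n)}_{0,0}=1$.

\begin{proposition}
Along a subsequence, $p_n\to p\in\Pi_k$ and each $\psi_j^{(n)}$ converges coefficientwise to a function $\psi_j$ holomorphic in $\mathbb D$. As functions of $z\in\mathcal D$, the limits satisfy the hypotheses of Proposition \ref{core} with $\sigma=1$, for those $B$ that are used in \eqref{ideal}.
\end{proposition}
\begin{proof}
Take $B=aI$ in \eqref{ideal}. For $1\le a\le\kappa$, the first $M$ Taylor coefficients of
\begin{equation}\label{scalar}
p_n\bigl(\psi_j^{(n)}\cdot(a+K_j^{(n)})\bigr)
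\end{equation}
are entries of a matrix of norm at most $\eps$, so they are bounded by $\eps$.

Consider first the constant coefficient. A polynomial of degree at most $k$ that is bounded on a fixed segment has bounded coefficients. So for each fixed $j$, the coefficients of $x\mapsto p_n(\psi^{(n)}_{j,0}x)$ are bounded in $n$. The case $j=0$ gives a subsequence with $p_n\to p$. The limit is not constant, because $p(0)=1>\eps$. It follows that every sequence $\psi^{(n)}_{j,0}$ is bounded. Pass to limits $\psi_{j,0}$ by a diagonal argument. These are nonzero, again because $p(0)>\eps$.

Next fix $j$, and choose $a$ with $p'\bigl(\psi_{j,0}(a+K_j(0))\bigr)\ne0$. For $m\ge1$, the coefficient of $\zeta^m$ in \eqref{scalar} equals
\[
p_n'\bigl(\psi^{(n)}_{j,0}(a+K^{(n)}_j(0))\bigr)\,\bigl(a+K_j^{(n)}(0)\bigr)\,\psi^{(n)}_{j,m}
\]
plus a polynomial in $\psi^{(n)}_{j,0},\dots,\psi^{(n)}_{j,m-1}$ with bounded coefficients. By induction, each sequence $\psi^{(n)}_{j,m}$ is bounded. Another diagonal argument produces real formal power series $\psi_j$. Passing to the limit in \eqref{ideal} for each fixed section and using (S), we find that the formal series $p(T_{j,B})$ converges in $\mathbb D$ and has norm at most $\eps$ there.

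It remains to show that $\psi_j$ itself converges in $\mathbb D$. Write $p(x)=1+\sum_{l=1}^dc_lx^l$ with $c_d\ne0$. The series $p(\psi_j\cdot(a+K_j))$ is a polynomial in $a$, and it converges in $\mathbb D$ for every $a\in[1,\kappa]$. By interpolation, so does each of its coefficients. Substituting $a=x-K_j$ shows that every $h_l:=c_l\psi_j^l$ converges in $\mathbb D$.

Suppose that $h_d(\zeta_0)=0$ for some $\zeta_0\in\mathbb D$. The identities $h_l^d=c_l^dc_d^{-l}h_d^l$ then force $h_l(\zeta_0)=0$ for all $l\ge1$. So $p(\psi_j\cdot(a+K_j))$ takes the value $1>\eps$ at $\zeta_0$, which is impossible. Hence $h_d/c_d$ has holomorphic $d$-th roots in $\mathbb D$, and $\psi_j$ is one of them.

Thus $|p|\le\eps$ on the spectrum of $T_{j,B}$ at every $\zeta\in\mathbb D$. Since $z(\zeta)$ is a real M\"obius map and $z(\mathbb D)\supset\mathcal D$, we may take $z\in\mathcal D$ as the variable.
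\end{proof}

\end{document}
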